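# Unbiased MCMC for general functionals: what can be estimated, and at what price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupled Markov chains give unbiased estimators of expectations under an intractable distribution $\pi$, and multilevel Monte Carlo extends them to smooth functions of expectations. We treat an arbitrary functional $\mathcal T(\pi)$ and ask for an unbiased estimator with finite expected cost and a finite moment of order above two. Such an estimator can be built from geometrically coupled chains if and only if it can be built from perfect samples, and if and only if some estimator of $\mathcal T$ has a Bahadur representation with a polynomially small remainder. On open nonparametric models, a root-$n$ estimator with bias $O(n^{-1/2-\delta})$ is already necessary and sufficient. Moreover, unbiasedness is asymptotically free: with $n+o(n)$ transitions we attain variance $(v+o(1))/n$, where $v$ is the ordinary MCMC asymptotic variance of the influence function. Our construction uses the perfect-sampling estimator as a black box. If that estimator has $p$ moments and the meeting times have tails of order $t^{-\kappa}$, the construction works when $2/p+1/\kappa<1$. Otherwise no method works in general. Applications include quantiles, optimal values and functions with restricted domains.

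## 1 Introduction

Many Monte Carlo problems ask for a number $\mathcal T(\pi)$, where $\pi$ is available only through Markov chain Monte Carlo (MCMC) and $\mathcal T$ is nonlinear. Four examples show the range of the problem.

**Example 1 (Restricted domains).** $\mathcal T(\pi)=g(\pi(f))$, where $g$ is a function such as $\sqrt x$, $\log x$ or $x_1/x_2$. An unbiased estimator of $\pi(f)$ may fall outside the domain of $g$.

**Example 2 (Quantiles).** $\mathcal T(\pi)=\inf\{x:\pi(f\le x)\ge q\}$. This is not a function of finitely many expectations.

**Example 3 (Optimal values).** $\mathcal T(\pi)=\min_\theta\pi(\ell_\theta)$, for a loss that need not be differentiable.

**Example 4 (Modes).** $\mathcal T(\pi)$ is the maximizer of the density of $\pi$.

An unbiased estimator with finite variance and finite expected cost can be averaged over independent processors, and reaches accuracy $\varepsilon$ at total cost $O(\varepsilon^{-2})$. General constructions are known in three cases.

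- **Linear $\mathcal T$, intractable $\pi$.** Glynn and Rhee (2014) and Jacob, O'Leary and Atchadé (2020) remove the initialization bias with coupled chains. Time averaging makes such estimators asymptotically as efficient as ordinary MCMC (Jacob et al. 2020; Kahalé 2022; Douc et al. 2022).
- **Nonlinear $\mathcal T$, perfect samples.** Randomized multilevel Monte Carlo (MLMC; McLeish 2011; Rhee and Glynn 2015) with antithetic differences handles smooth functions of means, quantiles and smooth stochastic programs (Blanchet and Glynn 2015; Blanchet, Glynn and Pei 2019). Chopin, Crucinio and Singh (2024) use Taylor series instead.
- **Smooth functions of expectations, intractable $\pi$.** Wang and Wang (2023) feed estimators of the first kind into estimators of the second kind.

Wang and Wang pose the problem for a general pair $(\mathcal T,\pi)$ and leave three questions open: functionals that are not functions of expectations, such as quantiles and modes; restricted domains; and efficiency. Particular nonlinear quantities have since been treated, including asymptotic variances (Douc et al. 2022) and Shapley effects (Hirono and Goda 2026). To our knowledge there has been no general answer.

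This paper gives one, in four theorems.

1. Any unbiased estimator that uses perfect samples, with finite expected cost and $p>2$ moments, can be run on coupled chains (Theorem 1). We assume no smoothness of $\mathcal T$, no warm start and no moment bounds along the chain.
2. This can be done with a work-normalized variance that tends to the MCMC asymptotic variance of the influence function (Theorem 2). The influence function need not be known.
3. The required relation between moments and meeting times is sharp, including its boundary case (Theorem 3).
4. The functionals that admit such estimators are characterized (Theorem 4). On open models a bias bound suffices, and the fast variance decay that MLMC normally takes as a separate hypothesis can always be arranged.

Several ingredients are classical. Telescoping over the length of a chain is due to Glynn and Rhee (2014) and Agapiou, Roberts and Vollmer (2018). Adding a cheap randomized correction to an efficient biased estimator appears in Vihola (2018) and Kahalé (2022). The passage from a linear expansion to an antithetic estimator, which is one implication in Theorem 4, is the principle of Blanchet et al. (2019). Our linearizations use the decomposition of Hoeffding (1948), and the lower bound uses a sequential information inequality in the spirit of Wolfowitz (1947).

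Section 2 explains the ideas. Section 3 gives the estimators and the theorems, Section 4 returns to the examples, and Section 5 discusses what remains open. Most proofs are in the Appendix.

### 1.1 Notations

The state space is standard Borel. We write $\pi(f)=\int f\,d\pi$ and call $f$ *centered* if $\pi(f)=0$. The $L^r$ norm is $\|\cdot\|_r$, taken under $\pi$ for functions of the state. We set $\|\mu-\pi\|_{\mathsf{TV}}=\sup_A|\mu(A)-\pi(A)|$. The variables $Z_1,Z_2,\dots$ are i.i.d. with law $\pi$, and $\bar f_n=n^{-1}\sum_{i\le n}f(Z_i)$. The letter $C$ denotes a finite constant that may change from line to line. It depends only on the exponents and bounds in the hypotheses.

## 2 Three Simple Observations

Suppose that an estimator reads $N$ perfect samples and returns $W$.

First, corrupt each sample independently with probability $\varepsilon$. Whether the $i$th sample is read is decided before it is seen, so the run changes with probability at most $\varepsilon\,\mathbb E[N]$. Only the first moment of $N$ enters. This matters because the cost of an MLMC estimator typically has infinite variance. We can therefore substitute chains of length $t$ for the perfect samples and telescope over $t$.

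Second, every such estimator has a linear part. There is a function $\psi$ with

$$\pi(\psi h)=\mathbb E\Big[W\sum_{i\le N}h(Z_i)\Big]\qquad\text{for all bounded centered }h.\tag{1}$$

If we rerun the estimator many times on states taken from stored trajectories, the nonlinear part averages out. What remains is an ergodic average of $\psi$.

Third, the linear part of a statistic is the derivative of its mean with respect to $\pi$. Two root-$n$ estimators whose means nearly agree on a neighborhood of $\pi$ must therefore have nearly the same linear part. This is how a bias bound produces the cancellation that MLMC needs.

## 3 Unbiased estimators for general functionals

### 3.1 Constructing the estimators

#### 3.1.1 Procedures and coupled chains

A *procedure* has an independent random seed $\omega$. It reads inputs $x_1,x_2,\dots$, stops after $N$ of them and returns $W$. Formally, $N$ is a stopping time for $\mathcal F_i=\sigma(\omega,x_1,\dots,x_i)$ and $W$ is $\mathcal F_N$-measurable. We write $\mathbb E_\mu$ when the inputs are i.i.d. with law $\mu$. For an integer $K\ge1$ and a given exponent $p$, define

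$$W^{[K]}=W\,\mathbf 1\{N\le K,\ |W|^p\le K\},\qquad \theta(K,\mu)=\mathbb E_\mu\big[W^{[K]}\big].$$

On any input, $W^{[K]}$ needs at most $K$ reads and is bounded by $K^{1/p}$.

A *coupled chain* for $\pi$ consists of an initial law $\nu$, a $\pi$-invariant kernel $P$ with $\nu P^t\to\pi$ in total variation, and a coupling $\bar P$ of $P$ with itself under which equal states stay equal. A draw from $\nu$ or $P$ costs one unit, and a draw from $\bar P$ costs two. With $\tau$ the meeting time under $\bar P$, put

$$\beta(t)=\sup_{s,s'\ge0}\mathbb P_{\nu P^s\otimes\nu P^{s'}}(\tau>t).$$

Letting $s$, or both $s$ and $s'$, tend to infinity in the coupling inequality gives

$$\|\nu P^t-\pi\|_{\mathsf{TV}}\le\beta(t),\qquad \int\|P^t(x,\cdot)-\pi\|_{\mathsf{TV}}\,\pi(dx)\le\beta(t).\tag{2}$$

We call the coupled chain *geometric* if $\beta$ decays geometrically.

The subroutine $\mathsf{Pair}(s,t)$ starts two independent chains from $\nu$, advances the first by $s$ steps, and then applies $\bar P$ for $t$ steps. It returns $(Y,Y')$ with $Y\sim\nu P^{s+t}$, $Y'\sim\nu P^t$ and $\mathbb P(Y\ne Y')\le\beta(t)$. Its cost is $s+2t+2$.

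#### 3.1.2 Replacing perfect samples

Fix $p>2$ and $\kappa>0$ with $2/p+1/\kappa<1$. Set

$$\gamma=\kappa(1-2/p)-1>0,\qquad a=1+\gamma/2,\qquad K_\ell=\lfloor2^{\kappa\ell}\rfloor,\qquad \mu_\ell=\nu P^{2^\ell}.$$

Let $q_\ell=(2^a-1)2^{-a\ell}$, a probability distribution on $\ell\ge1$.

At level $\ell\ge1$, let $(Y_i,Y_i')$ be independent outputs of $\mathsf{Pair}(2^{\ell-1},2^{\ell-1})$, generated only when needed. Run the procedure on $Y=(Y_i)$ and on $Y'=(Y_i')$ with the same seed. Define

$$D_\ell(K,K')=W^{[K]}(Y)-W^{[K']}(Y'),\qquad \Delta_\ell=D_\ell(K_\ell,K_{\ell-1}).$$

> **Algorithm 1.**
> 1. Compute $W^{[1]}$ on an input drawn from $\mu_0$.
> 2. Draw $\ell$ from $(q_\ell)$ and compute $\Delta_\ell$.
>
> **Return** $G=W^{[1]}+\Delta_\ell/q_\ell$.

#### 3.1.3 An efficient estimator

Algorithm 1 uses only the last state of each chain. The next algorithm uses almost every state. Given a budget $n\ge1$, put

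$$\eta=\frac{\kappa-1}{5\kappa^2},\quad j=\lfloor\eta\log_2n\rfloor,\quad K=K_j,\quad m=\lfloor n/K\rfloor,\quad L=\lfloor\log_2m\rfloor-j,\quad b=2^L.$$

Since $\eta(\kappa+2)\le1$ and $2\eta\kappa\le1$, we have $L\ge j$ and $K\le m$.

> **Algorithm 2.**
> 1. Run $K$ independent chains from $\nu$. Store their states at times $b,\dots,b+m-1$.
> 2. Repeat the following $n2^j$ times. Order the chains uniformly at random. With a fresh seed, compute $W^{[K]}$, taking as $i$th input a uniformly chosen stored state of the $i$th chain. Let $\hat U$ be the average of the results.
> 3. Generate new pairs $(Y_i,Y_i')$ from $\mathsf{Pair}(s_i,b)$, with $s_i$ independent and uniform on $\{0,\dots,m-1\}$. With a common seed, compute $\Gamma=W^{[K]}(Y')-W^{[K]}(Y)$.
> 4. Let $\bar H$ be the average of $\lceil n2^{-aj}\rceil$ independent copies of
> $$H=\frac{\Delta_{j+i}-\mathbf 1\{j+i\le L\}\,D_{j+i}(K,K)}{q_i},\qquad i\sim(q_i).$$
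>
> **Return** $\hat W_n=\hat U+\Gamma+\bar H$.

Step 2 uses no transitions. Steps 3 and 4 remove the bias of $\hat U$, and they account for a vanishing share of the budget.

### 3.2 Nested expectations

Algorithm 1 also applies when the procedure chooses its targets as it runs. Suppose that its $i$th request names a parameter $\vartheta_i$, determined by the past, and is answered by a draw from $\pi_{\vartheta_i}$. Each target has a coupled chain, measurable in $\vartheta$, with $\beta_\vartheta(t)\le B(\vartheta)t^{-\kappa}$ and $B(\vartheta)\ge1$.

At level $\ell$ the two runs receive a pair for the requested target as long as their histories agree. Afterwards each receives independent draws, from chains of length $2^\ell$ and $2^{\ell-1}$ respectively.

**Proposition 1.** *Let $2/p+1/\kappa<1$. Suppose that, under perfect sampling, $\mathbb E|W|^p<\infty$ and $\mathbb E\sum_{i\le N}B(\vartheta_i)<\infty$. Then the output of Algorithm 1 has the same mean as $W$, finite variance and finite expected cost.*

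The proof is in Appendix A.2. In particular, a perfect-sampling estimator of a nested expectation that meets these conditions can be used when the outer and all inner distributions are intractable, at any depth of nesting.

### 3.3 Theoretical results

We return to a single target.

**Assumption 3.1 (Perfect-sampling estimator).** $\mathbb E_\pi[W]=\mathcal T(\pi)$, $\mathbb E_\pi[N]<\infty$ and $\mathbb E_\pi|W|^p<\infty$.

**Assumption 3.2 (Meeting times).** $\beta(t)\le Bt^{-\kappa}$ for all $t\ge1$.

**Assumption 3.3 (Moment–mixing tradeoff).** $2/p+1/\kappa<1$.

Assumption 3.1 says nothing about inputs whose law is not $\pi$. If $\nu\le M\pi$, then $\beta(t)\le M^2\,\mathbb P_{\pi\otimes\pi}(\tau>t)$. In that case Assumption 3.2 follows from the condition $\mathbb E_{\pi\otimes\pi}[\tau^\kappa]<\infty$ of Douc et al. (2022). For a geometric chain, Assumptions 3.2 and 3.3 can be met for every $p>2$.

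For a plain integral with $f\in L^p(\pi)$, the standard sufficient condition for the usual coupled estimator to have finite variance is $2/p+2/\kappa<1$, with a warm start (Atchadé and Jacob 2024, Theorem 2.1). The weaker tradeoff in Assumption 3.3 is the one in the classical central limit theorem for mixing sequences (see Doukhan, Massart and Rio 1994). It is also what Kahalé's (2022) condition yields for integrals when $p$th moments are bounded along the chain.

**Theorem 1.** *Under Assumptions 3.1–3.3, the output of Algorithm 1 satisfies:*

1. *$\mathbb E[G]=\mathcal T(\pi)$;*
2. *$\mathbb E|G|^r\le C$ for some $r>2$ depending only on $p$ and $\kappa$;*
3. *its expected cost is at most $C$.*

The proof rests on the following lemma, proved in Appendix A.2.

**Lemma 1.** *Under Assumption 3.1, for $1\le r<p$,*

$$\mathbb E_\pi\big|W-W^{[K]}\big|^r\le CK^{r/p-1}.\tag{3}$$

*Let $(Y_i,Y_i')$ be i.i.d. pairs with $\mathbb P(Y_i\ne Y_i')\le\varepsilon$ and $\|\mathrm{Law}(Y_i')-\pi\|_{\mathsf{TV}}\le\varepsilon$. They can be coupled with $(Z_i)$ so that the runs on $Y$, $Y'$ and $Z$ with a common seed coincide outside an event of probability at most $2\varepsilon\,\mathbb E_\pi[N]$. Moreover,*

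$$\mathbb E\big|W^{[K]}(Y)-W(Z)\big|^r\le CK^{r/p}(K^{-1}+\varepsilon),\qquad \mathbb E\min\{N(Y),K\}\le C(1+K\varepsilon),\tag{4}$$

*and the same bounds hold for $Y'$.*

*Proof of Theorem 1.* At level $\ell$, Lemma 1 applies with $\varepsilon=\beta(2^{\ell-1})\le C/K_\ell$. Comparing both terms of $\Delta_\ell$ with $W(Z)$ gives, for $1\le r<p$,

$$\mathbb E|\Delta_\ell|^r\le C2^{-\kappa(1-r/p)\ell}.\tag{5}$$

By (4), the expected number of pairs used is at most $C$. So level $\ell$ has expected cost at most $C2^\ell$, and Statement 3 follows from $a>1$.

By (5), the $r$th absolute moment of $\Delta_\ell/q_\ell$, with $\ell$ random, is at most

$$C\sum_{\ell\ge1}2^{\{a(r-1)-\kappa(1-r/p)\}\ell}.$$

The expression in braces equals $-\gamma/2$ at $r=2$, so it is negative for some $r>2$. This proves Statement 2.

Finally, $\mathbb E[\Delta_\ell]=\theta(K_\ell,\mu_\ell)-\theta(K_{\ell-1},\mu_{\ell-1})$. Hence $\mathbb E[G]=\lim_\ell\theta(K_\ell,\mu_\ell)$, which equals $\mathcal T(\pi)$ by (4). ∎

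If $\beta(t)\le2^{1-t/t_*}$ for an integer $t_*$, apply Theorem 1 to the $t_*$-step chain. The variance is then at most $C$ and the expected cost at most $Ct_*$, with $C$ independent of the chain.

To state the efficiency result we need the function in (1).

**Lemma 2.** *Let $\mathbb E_\pi[N]<\infty$, and let $V\in L^r$ be $\mathcal F_N$-measurable, where $2\le r<\infty$. There is a unique centered $\psi_V\in L^r(\pi)$ satisfying (1) with $V$ in place of $W$. It is linear in $V$, and*

$$\|\psi_V\|_r\le2\,(2\,\mathbb E_\pi[N])^{1-1/r}\,\|V\|_r.$$

*If $V$ is also $\mathcal F_k$-measurable, then $\psi_V(x)=\sum_{i\le k}\big(\mathbb E_\pi[V\mid Z_i=x]-\mathbb E_\pi[V]\big)$.*

We call $\psi=\psi_W$ the *influence function*. The next proposition shows that it is the derivative of $\mathcal T$.

**Proposition 2.** *Let $h$ be bounded and centered, and put $\pi_u=(1+uh)\pi$. Suppose that one procedure satisfies Assumption 3.1 at $\pi_u$ for all small $|u|$, with bounds uniform in $u$. Then $u\mapsto\mathcal T(\pi_u)$ is differentiable at $0$, with derivative $\pi(\psi h)$.*

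For a stationary chain $(X_t)$ with kernel $P$, let

$$v(P,\psi)=\pi(\psi^2)+2\sum_{t\ge1}\mathbb E[\psi(X_0)\psi(X_t)].$$

This is the asymptotic variance of the ergodic average of $\psi$. Whenever the delta method applies, it is also the asymptotic variance of the usual biased plug-in estimator of $\mathcal T(\pi)$.

**Theorem 2.** *Under Assumptions 3.1–3.3, the series defining $v(P,\psi)$ converges absolutely. There is $\delta>0$, depending only on $p$ and $\kappa$, such that for every $n\ge1$ the output of Algorithm 2 satisfies:*

1. *$\mathbb E[\hat W_n]=\mathcal T(\pi)$;*
2. *its expected cost is at most $n+Cn^{1-\delta}$;*
3. *$|n\,\mathsf{Var}(\hat W_n)-v(P,\psi)|\le Cn^{-\delta}$.*

The only tuning inputs are $p$, $\kappa$ and $n$. However inefficient the original procedure is, it affects the limit only through its influence function.

Assumption 3.3 cannot be weakened, even for integrals, where $N=1$ and $W=f(Z_1)$. In the next theorem an algorithm may call $\nu$, $P$ and $\bar P$ adaptively, at any states it chooses.

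**Theorem 3.** *Let $p\ge2$ and $\kappa>0$ satisfy $2/p+1/\kappa\ge1$. There are a countable state space, a function $f$, a constant $B$ and a family of coupled chains, each with $\beta(t)\le Bt^{-\kappa}$ and $\pi(|f|^p)\le B$, with the following property. No algorithm is unbiased for $\pi(f)$, with finite variance and finite expected cost, on every member of the family. For $p=2$ the chains can be taken geometric.*

Thus a second moment alone does not transfer from perfect samples to geometric chains. This is why the characterization below asks for a moment of order above two.

Let $\mathcal M$ be any set of distributions and let $\mathcal T:\mathcal M\to\mathbb R$. For $0<\rho\le1$, define

$$\mathcal B_\rho(\pi)=\{(1+h)\pi:\ \pi(h)=0,\ |h|\le\rho\}.$$

We call $\mathcal M$ *open* if it contains some $\mathcal B_\rho(\pi)$ around each of its points. A bound is *locally uniform* if each $\pi\in\mathcal M$ has a $\rho$ such that one constant serves on all of $\mathcal M\cap\mathcal B_\rho(\pi)$. When chains are involved, that constant must serve for all chains obeying a given geometric bound.

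**Theorem 4.** *The following are equivalent. In each statement the estimators and exponents are common to all $\pi\in\mathcal M$, while constants may depend on $\pi$.*

**(a)** *For some $p>2$, one procedure satisfies Assumption 3.1 at every $\pi\in\mathcal M$.*

**(b)** *For some $r>2$, one algorithm, given only calls to a geometric coupled chain for any $\pi\in\mathcal M$, returns an unbiased estimator of $\mathcal T(\pi)$ with finite $r$th moment and finite expected cost.*

**(c)** *For some $p>2$ and $\delta>0$, there are statistics $T_n=T_n(Z_1,\dots,Z_n)$ and centered functions $\psi=\psi_\pi$ such that*

$$\|\psi\|_p\le C,\qquad \|T_n-\mathcal T(\pi)-\bar\psi_n\|_2\le Cn^{-1/2-\delta}.$$

*When (c) holds, the procedure in (a) can be chosen with influence function $\psi_\pi$.*

*The equivalence remains true if all bounds are required to be locally uniform. In that version, if $\mathcal M$ is open, the statements are also equivalent to:*

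**(d)** *For some $p>2$ and $\delta>0$, there are statistics $T_n$ such that*

$$|\mathbb E_\pi[T_n]-\mathcal T(\pi)|\le Cn^{-1/2-\delta},\qquad \|T_n-\mathcal T(\pi)\|_p\le Cn^{-1/2}.$$

The proof of (c) ⇒ (a) uses antithetic MLMC. So that method, applied to a suitable statistic, reaches every functional that any method can reach in the sense of (a).

The condition $\delta>0$ in (d) cannot be dropped. For bounded $f$, the plug-in estimator of $|\pi(f)|$ satisfies (d) with $\delta=0$. Proposition 2 excludes this functional at any $\pi$ with $\pi(f)=0<\pi(f^2)$.

## 4 Examples

In this section the coupled chain is geometric. We say that $\mathcal T$ is *estimable with efficiency $v$* if there are unbiased estimators built from the chain with expected cost at most $n+o(n)$ and variance $(v+o(1))/n$. By Theorems 2 and 4, it suffices to check (c) or (d), which involve only i.i.d. samples.

### 4.1 The domain problem

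**Corollary 1.** *Let $f\in L^p(\pi;\mathbb R^d)$ with $p>2$. Let $g$ be measurable on a Borel set $\mathcal D$ whose interior contains $\pi(f)$, with an $\alpha$-Hölder gradient near $\pi(f)$ for some $\alpha>0$. Then $g(\pi(f))$ is estimable with efficiency $v(P,\psi)$, where $\psi=\nabla g(\pi(f))\cdot(f-\pi(f))$.*

*Proof.* Decrease $\alpha$ so that $2(1+\alpha)\le p$. Put $T_n=g(\bar f_n)$ if $\bar f_n\in\mathcal D$ and $|g(\bar f_n)|\le\log n$, and $T_n=0$ otherwise. For large $n$,

$$|T_n-g(\pi(f))-\bar\psi_n|\le C(\log n)\,|\bar f_n-\pi(f)|^{1+\alpha}.$$

Inside a small fixed ball around $\pi(f)$ this is Taylor's formula. Outside it, use $|T_n|\le\log n$. Inequality (F1) of Appendix A.1 now gives (c). ∎

This covers $\sqrt x$, $\log x$ and ratios. It dispenses with the range condition, the consistency assumption and the smoothness–moment tradeoff of Wang and Wang (2023).

### 4.2 Quantiles

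**Corollary 2.** *Let $F$ be the distribution function of $f$ under $\pi$. Suppose that $|F(x)-q-\lambda(x-x_q)|\le C|x-x_q|^{1+\alpha}$ near $x_q$, with $\lambda,\alpha>0$. Then $x_q$ is estimable with efficiency $v(P,\psi)$, where $\psi=(q-\mathbf 1\{f\le x_q\})/\lambda$.*

*Proof.* We follow Bahadur (1966). Let $F_n$ be the empirical distribution function, and let $T_n$ be its $q$-quantile clipped to $[-n,n]$. Put $h_n=n^{-1/2}\log n$ and $e_n=n^{-3/4}\log^2n+h_n^{1+\alpha}$.

Apply Hoeffding's inequality to $F_n(x_q)$. Apply Bernstein's inequality to $F_n(x)-F_n(x_q)$, whose summands have variance at most $Ch_n$, at $2n+1$ equally spaced points of $[x_q-h_n,x_q+h_n]$. Outside an event of probability $O(n^{-5})$, we obtain

$$|F_n(x_q)-q|\le\lambda h_n/2,\qquad |F_n(x)-F_n(x_q)-\lambda(x-x_q)|\le Ce_n$$

at all grid points. By monotonicity the second bound extends to the whole interval. For large $n$ these bounds force $|T_n-x_q-\bar\psi_n|\le Ce_n$. On the exceptional event the error is at most $n+C$. This proves (c). ∎

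### 4.3 Nonsmooth stochastic optimization

**Corollary 3.** *Let $\Theta\subset\mathbb R^d$ be compact and convex. Let $\ell_\theta(x)\in[0,1]$ be measurable in $x$, and Lipschitz and strongly convex in $\theta$ uniformly in $x$. Then $\min_{\theta\in\Theta}\pi(\ell_\theta)$ is estimable for every $\pi$ with efficiency $v(P,\psi)$, where $\psi$ is its influence function.*

*Proof.* Let $T_n$ be the empirical minimum, attained at $\hat\theta$. Then $\mathbb E[T_n]\le\mathcal T(\pi)\le\mathbb E[\pi(\ell_{\hat\theta})]$. For Lipschitz, strongly convex losses the outer terms differ by at most $C/n$, uniformly in $\pi$, by the stability of empirical minimization (Shalev-Shwartz et al. 2010). Changing one sample changes $T_n$ by at most $1/n$, so McDiarmid's inequality gives the moment bound in (d). The set of all distributions is open. ∎

No differentiability or constraint qualification is needed, in contrast with the perfect-sampling result of Blanchet et al. (2019).

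### 4.4 Modes

**Corollary 4.** *Let $\mathcal M$ consist of the laws on $\mathbb R$ with a positive smooth density that vanishes at infinity and has a unique, nondegenerate global maximum. The mode satisfies neither (a) nor (b) with locally uniform bounds.*

*Proof.* Let $\varrho$ be the density and $x_*$ its mode. If $h$ is smooth, compactly supported and centered, then $(1+uh)\pi\in\mathcal M$ for small $|u|$. By the implicit function theorem, its mode has derivative $-h'(x_*)\varrho(x_*)/\varrho''(x_*)$ at $u=0$. Proposition 2 would give $|h'(x_*)|\le C\|h\|_2$ for all such $h$, which is false. ∎

This concerns algorithms that learn about $\pi$ only from simulated states. It does not apply to direct optimization of a known density.

## 5 Future works

Our costs count samples and transitions. Algorithm 2 also makes $O(n^{1+\eta})$ runs of the procedure on stored states, although the proof gives the same limiting variance with any number of runs growing faster than $n$. The U-statistics in the proof of Theorem 4 can be much more expensive to compute. We do not claim that (d) implies (a) when all arithmetic is counted.

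The exponent $\delta$ in Theorem 2 has not been optimized, and practical tuning remains to be studied. The estimators can also leave the range of $\mathcal T$, and Jacob and Thiery (2015) show that sign constraints cannot always be met. Finally, Theorem 2 concerns a single target. The smallest possible overhead for the adaptively chosen targets of Section 3.2 is open.

## A Proofs

### A.1 Auxiliary lemmas

We use four standard facts.

**(F1) Marcinkiewicz–Zygmund.** For centered $f$ and $r\ge2$, $\|\bar f_n\|_r\le C_r\,n^{-1/2}\|f\|_r$.

**(F2) von Bahr and Esseen (1965).** For martingale differences $d_i$ and $1\le r\le2$, $\mathbb E|\sum_id_i|^r\le2\sum_i\mathbb E|d_i|^r$.

**(F3) Davydov (1968).** For a stationary sequence with strong mixing coefficients $\alpha_t$, and $r>2$,

$$|\mathsf{Cov}(f(X_0),f(X_t))|\le C\alpha_t^{1-2/r}\|f\|_r^2.$$

For our chains, $\alpha_t\le\beta(t)$ by (2).

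**(F4) Hoeffding (1948).** Let $w(Z_1,\dots,Z_k)$ be square integrable. Let $U_n$ be its average over all ordered $k$-tuples of distinct indices in $\{1,\dots,n\}$, and put $\psi_w(x)=\sum_{i\le k}(\mathbb E[w\mid Z_i=x]-\mathbb E[w])$. Then

$$\Big\|U_n-\mathbb E[w]-\frac1n\sum_{i\le n}\psi_w(Z_i)\Big\|_2\le\frac kn\sqrt{\mathsf{Var}(w)}.$$

Indeed, after symmetrizing $w$, the averaging multiplies the variance of the order-$d$ part of its Hoeffding decomposition by $\binom kd/\binom nd\le(k/n)^d$.

*Proof of Lemma 2.* Let $r'\in(1,2]$ be the conjugate exponent of $r$. For bounded $h$, the variables $\mathbf 1\{N\ge i\}(h(Z_i)-\pi(h))$ are martingale differences. By (F2), their sum $S(h)$ converges in $L^{r'}$, and

$$\|S(h)\|_{r'}\le(2\,\mathbb E_\pi[N])^{1/r'}\|h-\pi(h)\|_{r'}\le2\,(2\,\mathbb E_\pi[N])^{1/r'}\|h\|_{r'}.$$

So $h\mapsto\mathbb E[VS(h)]$ extends to a bounded linear functional on $L^{r'}(\pi)$ that vanishes on constants. Duality gives $\psi_V$, together with its uniqueness, linearity and norm bound.

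Now let $V$ be $\mathcal F_k$-measurable and $h$ centered. For $i>k$, the variable $V\mathbf 1\{N\ge i\}$ is $\mathcal F_{i-1}$-measurable. For every $i$, so is $V\mathbf 1\{N<i\}$. These variables are therefore orthogonal to $h(Z_i)$, and $\mathbb E[VS(h)]=\sum_{i\le k}\mathbb E[Vh(Z_i)]$. This is the stated formula. ∎

Write $\psi^{[K]}$ for the influence function of $W^{[K]}$. Lemma 2 and (3) give

$$\|\psi-\psi^{[K]}\|_r\le CK^{-(1/r-1/p)},\qquad 2\le r<p.\tag{6}$$

*Proof of Proposition 2.* Restrict $u$ to a small interval on which $|uh|\le1/2$. The function $h_u=h/(1+uh)$ is uniformly bounded and centered under $\pi_u$. The map $u\mapsto\theta(K,\pi_u)$ is a polynomial, with derivative

$$\mathbb E_{\pi_u}\Big[W^{[K]}\sum_{i\le K}h_u(x_i)\Big]=\pi_u\big(\psi_u^{[K]}h_u\big).$$

Here the subscript $u$ marks influence functions computed at $\pi_u$. By (6), these derivatives converge uniformly in $u$ to $\pi_u(\psi_uh_u)$. By (3), $\theta(K,\pi_u)\to\mathcal T(\pi_u)$. The limit is therefore differentiable, with the stated derivative. ∎

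### A.2 Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* By Markov's inequality, $\mathbb P_\pi(W\ne W^{[K]})\le(\mathbb E_\pi[N]+\mathbb E_\pi|W|^p)/K$. Hölder's inequality then gives (3).

Couple $Z_i$ maximally with $Y_i'$. This gives i.i.d. triples $(Y_i,Y_i',Z_i)$, independent of the seed, whose entries are all equal with probability at least $1-2\varepsilon$. The event $\{N(Z)\ge i\}$ is independent of the $i$th triple. Let $E$ be the event that some triple with $i\le N(Z)$ has unequal entries. Then

$$\mathbb P(E)\le2\varepsilon\sum_{i\ge1}\mathbb P(N(Z)\ge i)=2\varepsilon\,\mathbb E_\pi[N].$$

Outside $E$ the three runs coincide. Consequently

$$|W^{[K]}(Y)-W^{[K]}(Z)|\le2K^{1/p}\mathbf 1_E,\qquad \min\{N(Y),K\}\le N(Z)+K\mathbf 1_E,$$

and likewise for $Y'$. Together with (3), this gives (4). ∎

*Proof of Proposition 1.* Add to the two level-$\ell$ runs a third run with the same seed and perfect inputs. While all three histories agree, answer their common request $\vartheta$ by a triple as above, with $\varepsilon=\beta_\vartheta(2^{\ell-1})$. On a standard Borel space the maximal coupling can be chosen measurably in $\vartheta$. After a disagreement, the third run continues with independent perfect draws.

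The first disagreement occurs at request $i$ with probability at most

$$2\cdot2^{-\kappa(\ell-1)}\,\mathbb E[\mathbf 1\{N\ge i\}B(\vartheta_i)],$$

where the expectation is under perfect sampling. Summing over $i$ gives $\mathbb P(E)\le C/K_\ell$. Also $\mathbb E[N]<\infty$, because $B\ge1$. Hence (3) and (4) hold with $\varepsilon=C/K_\ell$. The fine run at level $\ell$ has the same law as the coarse run at level $\ell+1$, so the proof of Theorem 1 applies unchanged. ∎

### A.3 Proof of Theorem 2

The parameters satisfy

$$2^j\asymp n^\eta,\qquad K\asymp n^{\eta\kappa},\qquad m\asymp n^{1-\eta\kappa},\qquad b\asymp n^{1-\eta(\kappa+1)}.$$

Since $\kappa>1$, our choice of $\eta$ gives $5\eta\kappa<1$ and $\eta\kappa(\kappa+3)<\kappa-1$. Call a quantity *negligible* if it is at most $Cn^{-1-\delta}$ for some $\delta=\delta(p,\kappa)>0$. Then

$$K^2b^{-\kappa}\quad\text{and}\quad K^3m^{-2}\quad\text{are negligible}.\tag{7}$$

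Also $K\beta(b)\le C$, because $L\ge j$.

**Step 1: the corrections.** By Lemma 1, $\Gamma$ vanishes outside an event of probability at most $Cb^{-\kappa}$. So $\mathbb E[\Gamma^2]\le CK^{2/p}b^{-\kappa}$ is negligible. The expected number of pairs used for $\Gamma$ is at most $C$, so its expected cost is at most $Cm\le Cn/K$.

For $\ell>j$, the same argument gives

$$\mathbb E[D_\ell(K,K)^2]\le CK^{2/p}2^{-\kappa\ell}\le C2^{-(1+\gamma)\ell}.$$

The expected cost of $D_\ell(K,K)$ is at most $C2^\ell$. By (5) and $1<a<1+\gamma$, we obtain $\mathbb E[H^2]\le C2^{-(1+\gamma)j}$, and one copy of $H$ has expected cost at most $C2^j$. Therefore

$$\mathsf{Var}(\bar H)\le Cn^{-1}2^{-\gamma j/2}$$

is negligible, and $\bar H$ has expected cost at most $C(n2^{-\gamma j/2}+2^j)$.

The stored chains cost $K(b+m)\le n(1+2^{-j})$. This proves Statement 2.

**Step 2: the mean.** Put $\bar\mu=m^{-1}\sum_{t=0}^{m-1}\nu P^{b+t}$. Each run that enters $\hat U$ takes its inputs from distinct independent chains, so those inputs are i.i.d. with law $\bar\mu$. Thus

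$$\mathbb E[\hat U]=\theta(K,\bar\mu),\qquad \mathbb E[\Gamma]=\theta(K,\mu_L)-\theta(K,\bar\mu).$$

Telescoping, and using $K=K_j$,

$$\mathbb E[H]=\{\mathcal T(\pi)-\theta(K,\mu_j)\}-\{\theta(K,\mu_L)-\theta(K,\mu_j)\}.$$

The three means add up to $\mathcal T(\pi)$. This proves Statement 1.

**Step 3: reduction to stationary chains.** Let $w(x_1,\dots,x_K)$ be the mean of $W^{[K]}$ over the seed, so that $|w|\le K^{1/p}$. Let $\xi_k$ be the empirical measure of the stored part of chain $k$. The conditional mean of $\hat U$ given the chains is

$$U=\frac1{K!}\sum_\sigma\int w\,d(\xi_{\sigma(1)}\otimes\dots\otimes\xi_{\sigma(K)}),$$

where $\sigma$ ranges over permutations. By (4), $\mathbb E_{\bar\mu}[(W^{[K]})^2]\le C$. The runs are conditionally independent, so $\mathbb E(\hat U-U)^2\le C/(n2^j)$ is negligible.

By (2), each stored trajectory can be coupled with a stationary trajectory so that the two are identical with probability at least $1-\beta(b)$. Do this independently for the $K$ chains. Replacing the stored trajectories by the stationary ones changes $U$ in mean square by at most $4K^{2/p}K\beta(b)$, which is negligible by (7). From now on the $\xi_k$ come from independent stationary chains.

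**Step 4: linearization.** Write $\xi_k=\pi+\zeta_k$. The signed measures $\zeta_k$ are i.i.d. with mean zero. For fixed $\sigma$, expand the integral in $U$ as $\sum_{S\subset\{1,\dots,K\}}Q_S$. Here $Q_S$ integrates coordinate $i$ against $\zeta_{\sigma(i)}$ if $i\in S$, and against $\pi$ otherwise. The variables $Q_S$ are orthogonal.

The empty set contributes $\theta(K,\pi)$. By the last part of Lemma 2, the singletons contribute, after averaging over $\sigma$,

$$\frac1K\sum_{k\le K}\xi_k\big(\psi^{[K]}\big).$$

For the other terms, consider the signed measure

$$\Lambda=\mathbb E[\zeta_1\otimes\zeta_1]=\frac1{m^2}\sum_{s,t=0}^{m-1}\{\mathrm{Law}(X_s,X_t)-\pi\otimes\pi\}.$$

By (2) and $\kappa>1$, the total mass of $|\Lambda|$ is at most $2m^{-2}\sum_{s,t}\beta(|s-t|)\le C/m$.

Let $|S|=d$, and let $w_S$ be $w$ with the coordinates outside $S$ integrated against $\pi$. By independence,

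$$\mathbb E[Q_S^2]=\int w_S(x)\,w_S(y)\prod_{i\in S}\Lambda(dx_i,dy_i)\le K^{2/p}(C/m)^d.$$

Since $K\le m$, orthogonality gives

$$\mathbb E\Big(\sum_{|S|\ge2}Q_S\Big)^2\le K^{2/p}\sum_{d\ge2}\frac{(CK/m)^d}{d!}\le CK^3m^{-2}.$$

This is negligible by (7). By Jensen's inequality it stays negligible after averaging over $\sigma$.

**Step 5: removing the truncation.** Choose $r\in(2,p)$ with $\kappa(1-2/r)>1$. By (F3), $\mathsf{Var}(\xi_1(f))\le C\|f\|_r^2/m$ for all $f\in L^r(\pi)$. So, by (6),

$$\mathsf{Var}\Big(\frac1K\sum_{k\le K}\xi_k\big(\psi-\psi^{[K]}\big)\Big)\le\frac{CK^{-2(1/r-1/p)}}{Km},$$

which is negligible.

Put $S_n=K^{-1}\sum_k\xi_k(\psi)$. Steps 1, 3, 4 and the last bound show that $\mathsf{Var}(\hat W_n-S_n)$ is negligible.

By Lemma 2, $\|\psi\|_p\le C$. Hence (F3) bounds $c_t=\mathbb E[\psi(X_0)\psi(X_t)]$ by $|c_t|\le Ct^{-1-\gamma}$. The series for $v(P,\psi)$ converges absolutely, and

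$$|Km\,\mathsf{Var}(S_n)-v(P,\psi)|\le2\sum_{t\ge1}\min\{1,t/m\}\,|c_t|\le Cm^{-\min(\gamma,1)/2}.$$

Since $n-K<Km\le n$, Statement 3 follows from the triangle inequality for standard deviations, after decreasing $\delta$. ∎

### A.4 Proof of Theorem 3

**The chains.** Take weights $w_k>0$, $k\ge1$, with $\sum_kw_k\le1/2$, and put $\lambda_k=2^{-k}w_k$. The parameter is $u\in[-1/2,1/2]^{\mathbb N}$. An *arrival*, with law $Q_u$, is a job of level $k$ and sign $\pm1$ with probability $\lambda_k(1\pm u_k)/2$. With the remaining probability it is empty.

A state is either idle, with remaining time $R=0$, or a triple $(k,\sigma,R)$ with sign $\sigma$ and $1\le R\le2^k$. In one step a positive $R$ decreases by one, and the state becomes idle if $R$ reaches zero. Then an arrival is drawn. A job $(k',\sigma')$ replaces the state by $(k',\sigma',2^{k'})$ if $2^{k'}>R$. The initial state is idle, and $\bar P$ gives both chains the same arrival.

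Say that a level-$k$ job arriving at time $i$ expires at time $i+2^k$, and that an initial job expires at time $R_0$. The state at time $t$ records the unexpired job with the latest expiry, with ties going to the earliest arrival. Two coupled chains therefore agree once both initial jobs have expired. From the idle state, a union bound gives $\mathbb P(R_s>t)\le\sum_{k:2^k>t}w_k$ for every $s$. Hence

$$\beta(t)\le2\sum_{k:2^k>t}w_k.$$

Supply arrivals at all times up to $0$. Only finitely many jobs are unexpired at time $0$, so this defines a stationary law $\pi_u$, which is the total variation limit of $\nu P^t$.

The stationary probability $m_k$ of level $k$ does not depend on $u$, and $w_k/2\le m_k\le w_k$. Indeed, an unexpired level-$k$ job has $2^k$ possible arrival times. Given such an arrival, with probability at least $1/2$ no other job is unexpired.

Let $f(k,\sigma,R)=\sigma y_k$, and let $f=0$ at the idle state. We choose the constants as follows.

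- If $p>2$, take $w_k=c\,2^{-\kappa k}$ with $c$ small, and $y_k=w_k^{-1/p}k^{-1/2}$.
- If $p=2$, take $w_k=e^{-2^k}$ and $y_k=w_k^{-1/2}k^{-1}$.

In both cases $\beta$ has the required decay, and $\pi_u(|f|^p)\le\sum_kw_ky_k^p<\infty$. Signs do not affect the evolution of levels, so $\pi_u(f)=\sum_km_ky_ku_k$. Moreover,

$$\sum_k\frac{m_k^2y_k^2}{\lambda_k}\ge\frac14\sum_k2^kw_ky_k^2=\infty.\tag{8}$$

For $p>2$ the last summand is a constant times $2^{k\{1-\kappa(1-2/p)\}}/k$, and the exponent is nonnegative. For $p=2$ it is $2^k/k^2$.

**The lower bound.** Suppose that an algorithm as in the theorem exists. Each call to $P$ or $\bar P$ can be answered from one fresh arrival. The algorithm is thus a procedure $(N,W)$ with i.i.d. inputs of law $Q_u$, and

$$\Phi(u)=\mathbb E_u[N+W^2]<\infty\qquad\text{for all }u.$$

Summing over finite input strings writes $\Phi$ as a countable sum of nonnegative functions that are continuous in the product topology. So $\Phi$ is lower semicontinuous on a compact metric space. By Baire's theorem, it is bounded by some $A$ on a nonempty open set. Hence there are $k_0$ and $u^0$, with $u_k^0=0$ for $k\ge k_0$, such that $\Phi(u)\le A$ whenever $u_k=u_k^0$ for all $k<k_0$.

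Let $z$ have finite support in $\{k\ge k_0\}$, with $|z_k|\le1/2$, and put $u=u^0+z$. Then

$$\mathsf{KL}(Q_u\,\|\,Q_{u^0})\le\chi^2(Q_u\,\|\,Q_{u^0})=\sum_k\lambda_kz_k^2.$$

Let $g_1$ and $g_0$ be the densities of the seed and the inputs read, under $u$ and $u^0$. The log-likelihood increments are bounded, so Wald's identity gives

$$\int(\sqrt{g_1}-\sqrt{g_0})^2\le\mathsf{KL}(g_1\,\|\,g_0)=\mathbb E_u[N]\,\mathsf{KL}(Q_u\,\|\,Q_{u^0})\le A\sum_k\lambda_kz_k^2.$$

By unbiasedness and the Cauchy–Schwarz inequality,

$$\Big(\sum_km_ky_kz_k\Big)^2=\Big(\int W(\sqrt{g_1}+\sqrt{g_0})(\sqrt{g_1}-\sqrt{g_0})\Big)^2\le4A^2\sum_k\lambda_kz_k^2.$$

The inequality between the outer terms is homogeneous in $z$, so it holds without the restriction $|z_k|\le1/2$. Taking $z_k=m_ky_k/\lambda_k$ for $k_0\le k\le k_1$ gives $\sum_{k=k_0}^{k_1}m_k^2y_k^2/\lambda_k\le4A^2$ for every $k_1$. This contradicts (8). ∎

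### A.5 Proof of Theorem 4

The constructions below do not depend on $\pi$. Their constants depend only on the constants in the hypothesis and on a bound for $|\mathcal T(\pi)|$. Under the locally uniform version of (c) or (d), $\mathcal T$ is locally bounded: take $n=1$ and note that $\mathbb E_{\pi'}|T_1|\le2\,\mathbb E_\pi|T_1|$ for $\pi'\in\mathcal B_1(\pi)$. So each implication also holds in the locally uniform version.

**(a) ⇔ (b).** Given (a), choose $\kappa$ to satisfy Assumption 3.3 and apply Theorem 1. Given (b), use the chain with $\nu=P(x,\cdot)=\pi$, where $\bar P$ moves both coordinates to one common draw. Each call then needs one perfect sample.

**(a) ⇒ (c).** Put $\varepsilon=(1-2/p)/8$, $K=\lceil n^{1/4}\rceil$ and $J=\lceil n^{1-\varepsilon}\rceil$. Let $U_n$ be the U-statistic whose kernel is the mean of $W^{[K]}$ over the seed. By (F4) and (6),

$$\|U_n-\theta(K,\pi)-\bar\psi_n\|_2\le CK/n+Cn^{-1/2}K^{-(1/2-1/p)}.$$

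Next, run the procedure $J$ times along $Z_1,Z_2,\dots$ with independent seeds. Each run starts at the first unread sample and is stopped after at most $J$ reads. These runs are i.i.d. Let $V_n$ be the average of their values of $W^{[J]}-W^{[K]}$. By (3), applied with $r=2$ to the variance and with $r=1$ to the bias,

$$\|V_n-\{\mathcal T(\pi)-\theta(K,\pi)\}\|_2\le CJ^{-1/2}K^{-(1/2-1/p)}+CJ^{-(1-1/p)}\le Cn^{-1/2-\varepsilon/2}.$$

Let $S$ be the total number of reads. Since $e^x\le1+2x$ on $[0,1]$,

$$\mathbb E[e^{S/J}]\le(1+2\,\mathbb E_\pi[N]/J)^J\le C.$$

Thus $\mathbb P(S>n)\le Ce^{-n/J}$. As $|V_n|\le J^{1/p}$, the $L^2$ norm of $V_n\mathbf 1\{S>n\}$ decays faster than every power of $n$.

The variable $V_n\mathbf 1\{S\le n\}$ depends only on the seeds and $Z_1,\dots,Z_n$. Let $T_n$ be $U_n$ plus the mean of this variable over the seeds. The triangle inequality and Jensen's inequality give (c).

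**(c) ⇒ (a).** We may assume $|T_n|\le n$. Indeed, clipping to $[-n,n]$ is 1-Lipschitz. For $n\ge2|\mathcal T(\pi)|$, it therefore increases the absolute remainder in (c) by at most

$$|\bar\psi_n|\,\mathbf 1\{|\bar\psi_n|>n/2\}\le C|\bar\psi_n|^{p/2}.$$

By (F1) this has $L^2$ norm at most $Cn^{-p/4}$. So (c) still holds, with a possibly smaller $\delta$.

For $k\ge1$, form the antithetic difference

$$A_k=T_{2^k}(Z_1,\dots,Z_{2^k})-\tfrac12T_{2^{k-1}}(Z_1,\dots,Z_{2^{k-1}})-\tfrac12T_{2^{k-1}}(Z_{2^{k-1}+1},\dots,Z_{2^k}).$$

The constant and linear terms cancel, so $\mathbb E[A_k^2]\le C2^{-(1+2\delta)k}$. Also $|A_k|\le2^{k+1}$.

Draw $k$ with probability $q_k'\propto k^{-2}2^{-k}$, and set $N=2^k$ and $W=T_1(Z_1)+A_k/q_k'$. Then $\mathbb E[N]<\infty$. For $2<r<2+\delta$,

$$\sum_k\frac{\mathbb E|A_k|^r}{(q_k')^{r-1}}\le C\sum_kk^{2r}\,2^{2(r-2-\delta)k}<\infty.$$

The mean of $W$ telescopes to $\lim_k\mathbb E[T_{2^k}]=\mathcal T(\pi)$. This proves (a).

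For bounded centered $h$, the right side of (1) also telescopes, to

$$\lim_k\mathbb E\Big[T_{2^k}\sum_{i\le2^k}h(Z_i)\Big].$$

By (c) and the Cauchy–Schwarz inequality, this limit is $\pi(\psi_\pi h)$. So the procedure has influence function $\psi_\pi$.

**(c) ⇒ (d).** Clip $T_n$ as above. The bias bound follows from (c), because $\psi$ is centered. The remainder in (c) has $L^2$ norm at most $Cn^{-1/2-\delta}$ and $L^p$ norm at most $Cn$. By interpolation, its $L^r$ norm is at most $Cn^{-1/2}$ for some $r\in(2,p)$. By (F1), the same bound holds for $\bar\psi_n$.

**(d) ⇒ (c), for open $\mathcal M$.** Fix $\pi$, and choose $\rho$ so that (d) holds with one constant on $\mathcal B_\rho(\pi)\subset\mathcal M$. Constants below may depend on $\rho$. Define

$$\phi_n(x)=\sum_{i\le n}\big(\mathbb E_\pi[T_n\mid Z_i=x]-\mathbb E_\pi[T_n]\big).$$

We first show that $\phi_n$ converges at a polynomial rate along powers of two.

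Put $D=T_{2n}(Z_1,\dots,Z_{2n})-T_n(Z_1,\dots,Z_n)$ and $\chi=\phi_{2n}-\phi_n$. Then $\chi$ is the influence function of $D$, and $\|D\|_p\le Cn^{-1/2}$. Lemma 2 with $N=2n$ gives

$$\|\chi\|_2\le C,\qquad \|\chi\|_p\le Cn^{1/2-1/p}.\tag{9}$$

We perturb $\pi$ in the direction of $\chi$. Set

$$\lambda=n^{(1+\delta)/2},\qquad \chi_0=\chi\,\mathbf 1\{|\chi|\le\lambda\},\qquad h=\frac{\rho}{2\lambda}\big(\chi_0-\pi(\chi_0)\big).$$

Then $h$ is centered, $|h|\le\rho$ and $n\|h\|_2^2\le Cn^{-\delta}$. Expand the likelihood ratio as

$$\prod_{i\le2n}(1+h(Z_i))=1+\sum_{i\le2n}h(Z_i)+Q.$$

By orthogonality,

$$\mathbb E_\pi[Q^2]=(1+\|h\|_2^2)^{2n}-1-2n\|h\|_2^2\le Cn^{-2\delta}.$$

Multiplying the expansion by $D$ and taking expectations gives

$$\pi(\chi h)=\mathbb E_{(1+h)\pi}[D]-\mathbb E_\pi[D]-\mathbb E_\pi[DQ].$$

The first two terms on the right are $O(n^{-1/2-\delta})$, by the bias bound at $(1+h)\pi$ and at $\pi$. So is the third, by the Cauchy–Schwarz inequality. Since $\chi$ is centered, the left side equals $\rho\|\chi_0\|_2^2/(2\lambda)$. Therefore

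$$\|\chi_0\|_2^2\le Cn^{-\delta/2}.$$

For the rest of $\chi$, (9) gives

$$\|\chi-\chi_0\|_2^2\le\lambda^{2-p}\|\chi\|_p^p\le Cn^{-\delta(p-2)/2}.$$

So $\|\chi\|_2$ decays polynomially in $n$. Interpolating with the $L^p$ bound in (9), we find $r>2$ and $\delta_1>0$, depending only on $p$ and $\delta$, such that $\|\phi_{2n}-\phi_n\|_r\le Cn^{-\delta_1}$. Hence there is a centered $\psi$ with $\|\psi\|_r\le C$ and

$$\|\phi_k-\psi\|_r\le Ck^{-\delta_1}\qquad\text{whenever $k$ is a power of two}.$$

Now put $\varepsilon=\delta/(1+2\delta)$, and let $k$ be the largest power of two not exceeding $n^{1-\varepsilon}$. Let $U_n$ be the U-statistic with kernel $T_k$ on $Z_1,\dots,Z_n$. By (d) and (F4),

$$\|U_n-\mathcal T(\pi)-\bar\psi_n\|_2\le Ck^{-1/2-\delta}+Cn^{-1/2}k^{-\delta_1}+C\sqrt k/n.$$

The three terms have orders $n^{-1/2-\delta/2}$, $n^{-1/2-(1-\varepsilon)\delta_1}$ and $n^{-1/2-\varepsilon/2}$. Thus the statistics $U_n$ satisfy (c).

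Finally, $\mathcal B_{\rho/3}(\pi')\subset\mathcal B_\rho(\pi)$ for every $\pi'\in\mathcal B_{\rho/3}(\pi)$. The argument applies at all such $\pi'$ with radius $\rho/3$ and common constants, so the bounds are locally uniform. ∎
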